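\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{Iteration counts for a piecewise linear solver\\
with random right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full step Newton method solves the absolute value equation
$z-A|z|=b$ in $\R^n$ within $n+1$ iterations if $\|A\|_\infty<1/2$.
We determine the expected number of iterations for the worst matrix
$A$ and a random vector $b$. It is of order $\sqrt{\ln n}$ if the norm
bound is fixed below $1/2$, and we find it up to an additive constant.
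It is $(1+o(1))\ln n/\ln\ln n$ if the bound equals $1/2$, and infinite
for any larger bound.
\end{abstract}

\section{Introduction}

Let $\operatorname M_n(\R)$ be the set of real $n\times n$ matrices.
Given $A\in\operatorname M_n(\R)$ and $b\in\R^n$, the \textit{absolute
value equation} (AVE) asks for $z\in\R^n$ with
\begin{equation}\label{AVE}
z-A|z|=b .
\end{equation}
It goes back to Rohn's work on interval systems \cite{Roh89}, is
equivalent to the linear complementarity problem \cite{MM06}, and is
closely related to equilibrium problems from hydrodynamics \cite{BC08}.

Radons and Rump \cite{RR20} treat two solvers for \eqref{AVE} side by
side: the signed Gaussian elimination (SGE) of \cite{Rad16} and the
full step Newton method (FN) of \cite{GBRS15}. Their bound of $n+1$
Newton iterations, which for $\|A\|_\infty<1/2$ is due to
\cite[Sec.~7]{GBRS15}, is obtained by showing that each iteration
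achieves as much as one elimination step. Thus a whole linear system is
solved for each sign that is certified. On random test problems,
however, Newton's method needs only a handful of iterations
\cite{Man09}. We ask how far the FN runs ahead of the elimination
\textit{if the matrix remains arbitrary within the range of this
argument, and only the right-hand side is random}.

Let the entries of $b$ be independent and uniformly distributed on
$[-1,1]$, say. We prove that for fixed $q>0$ the supremum of the
expected iteration count over all $A$ with $\|A\|_\infty\le q/2$ is
\begin{equation}\label{summary}
\begin{cases}
\displaystyle\sqrt{\frac{2\ln n}{\ln(1/q)}}
   -\frac{\ln\ln n}{2\ln(1/q)}+O(1) &\text{if } q<1,\\[3mm]
\displaystyle(1+o(1))\,\frac{\ln n}{\ln\ln n}&\text{if } q=1,\\[3mm]
\infty&\text{if } q>1.
\end{cases}
\end{equation}
The initial vector may depend on $b$. The upper bounds also hold for
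small random perturbations of an arbitrary right-hand side, and they
extend to the diagonally dominant matrices considered in \cite{RR20}.
They follow from one estimate, independent of $n$, for the probability
that a given sign is still undecided after $k$ iterations.

We know of no earlier sublogarithmic bound for these classes. For
$\|A\|_\infty<1/3$ the FN reduces the error by a fixed factor per step
\cite[Sec.~7]{GBRS15}. For random $b$ such a rate only gives $O(\ln n)$
iterations, because the smallest entry of $|z|$ is typically of order
$1/n$. Chen and Xia \cite{CX26} recently obtained the sharp worst-case
order $\Theta(n)$ for a method that changes one sign per step, when
$\|A\|_\infty$ is bounded away from $1$. Loff and Skomra \cite{LS26}
give a smoothed analysis of the related policy iteration for
deterministic games. Our random model is the bounded density version
\cite{BV06} of smoothed analysis \cite{ST04}. The idea that long chains
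of dependencies are factorially unlikely because they force random
labels to be ordered is known from random greedy algorithms; see, e.g.,
\cite{NO08}. Here the labels are dependent, the matrix may be dense, and
the iteration is not monotone.

\textit{Structure of this note:}
Section \ref{sec:prelim} fixes the matrix class and the random model.
Section \ref{sec:settle} contains the estimate for a single sign. In
Section \ref{sec:fn} we derive \eqref{summary}, including the lower
bounds. Section \ref{sec:compare} compares the costs of the two solvers
and shows that the tridiagonal condition of \cite{RR20} has to be
excluded, since both solvers can fail under it.

\section{Preliminaries}\label{sec:prelim}

We put $[n]\equiv\{1,\dots,n\}$ and write $\one$ for the vector of ones.
Absolute values, inequalities and positive parts
$\tau^+\equiv\max(\tau,0)$ apply entrywise. The set of
\textit{signatures} $S=\diag(s_1,\dots,s_n)$, $s_i=\pm1$, is
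$\mathcal S_n$. The signature $S_x$ of a vector $x$ has $s_i=1$ exactly
if $x_i\ge0$.

If $\|A\|_\infty<1$, then \eqref{AVE} has a unique solution $z$ by the
contraction principle, and all matrices $I-AS$ are regular. The FN is
the iteration
\begin{equation}\label{FN}
z^{k+1}=(I-AS_k)^{-1}b,\qquad S_k\equiv S_{z^k}.
\end{equation}
We denote by $N(A,b)$ the smallest $k$ such that $z^k=z$ for
\textit{every} initial vector $z^0$, and set $N(A,b)=\infty$ if there is
no such $k$. Arithmetic is exact throughout.

The conditions of \cite[Thm.~3.1]{RR20} are:
\begin{enumerate}
\item[(1)] $\|A\|_\infty<1/2$;
\item[(2)] $\|A\|_\infty\le1/2$ with $A$ irreducible;
\item[(3)] $\|A\|_\infty\le2/3$ with $A$ strictly diagonally dominant;
\item[(4)] $\|A\|_\infty<1$ with $|A|$ symmetric and tridiagonal, and
$n\ge2$.
\end{enumerate}
To treat the first three together, let $0<q\le1$ and call $A$
\textit{$q$-admissible} if
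\[
|a_{ii}|\le\frac23\qquad\text{and}\qquad
2\sum_{j\ne i}|a_{ij}|\le q\,(1-|a_{ii}|)\qquad\text{for all }i\in[n].
\]
This implies $\|A\|_\infty\le5/6$. Every matrix with
$\|A\|_\infty\le q/2$ is $q$-admissible. Under (3) the off-diagonal
absolute row sums are below $1/3$, so that $A$ is $q$-admissible for
some $q<1$. In particular, each of (1)--(3) implies $1$-admissibility.

We call $b$ \textit{$\phi$-random} if its entries are independent, lie
in $[-1,1]$, and have densities bounded by $\phi$. Necessarily
$\phi\ge1/2$, and $\phi=1/2$ is the uniform distribution on the cube.
Large $\phi$ allows each entry to be confined to a prescribed interval
of length $1/\phi$.

It is convenient to remove the diagonal $D$ of a $q$-admissible $A$. Set
\[
B\equiv(I-|D|)^{-1}(A-D),\qquad c\equiv(I-|D|)^{-1}b,\qquad
\sigma_j(s)\equiv\frac{s\,(1-|a_{jj}|)}{1-s\,a_{jj}}
\]
for $s=\pm1$, and $\Sigma(S)\equiv\diag(\sigma_j(s_j))$. Then
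$|\Sigma(S)|\le I$ and $\|B\|_\infty\le q/2$. If $b$ is $\phi$-random,
the entries of $c$ are independent, lie in $[-3,3]$, and have densities
bounded by $\phi$. The vector
\[
x(S)\equiv(I-|D|)^{-1}(I-DS)(I-AS)^{-1}b
\]
has the same signature as $(I-AS)^{-1}b$. From
$\Sigma(S)x(S)=S(I-AS)^{-1}b$ we get
\begin{equation}\label{normal}
x(S)=c+B\,\Sigma(S)\,x(S),\qquad\text{hence}\qquad\|x(S)\|_\infty\le6 .
\end{equation}
So the FN acts on signatures by $S\mapsto S_{x(S)}$, and $S_z$ is the
only fixed point of this map. Put $x^*\equiv x(S_z)$. Then
$x^*=c+Bf(x^*)$, where $f$ acts entrywise by the $1$-Lipschitz functions
\[
f_j(\tau)\equiv\sigma_j(1)\,\tau\quad(\tau\ge0),\qquad
f_j(\tau)\equiv\sigma_j(-1)\,\tau\quad(\tau<0).
\]

\begin{remark}\label{stable}
Let $\|A\|_\infty<1$. For almost every $b$, none of the $2^n$ vectors
$(I-AS)^{-1}b$ has a zero entry. The action of the FN on signatures is
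then unchanged by sufficiently small perturbations of $A$ and $b$.
\end{remark}

\section{The settling theorem}\label{sec:settle}

In this section $A$ is $q$-admissible and $b$ is $\phi$-random. We
follow all initial vectors at once. Let
$\mathcal T_0\equiv\mathcal S_n$, and for $k\ge1$ let
\[
X^k\equiv\{x(S):S\in\mathcal T_{k-1}\},\qquad
\mathcal T_k\equiv\{S_x:x\in X^k\}.
\]
Thus $\mathcal T_k$ is the set of possible values of $S_k$. The set of
\textit{undecided} indices is
\[
U_k\equiv\{\,j\in[n]: s_j\text{ is not the same for all }
S\in\mathcal T_k\,\}.
\]
By induction the sets $\mathcal T_k$, $X^k$ and $U_k$ decrease with $k$,
and always $S_z\in\mathcal T_k$ and $x^*\in X^k$. For $k\ge1$ we define
vectors $m^k,\Delta^k,h^k$ by
\[
m_j^k\equiv\max_{x\in X^k}|x_j|,\qquad
\Delta_j^k\equiv\max_{x,x'\in X^k}|x_j-x'_j|,\qquad
h_j^k\equiv
\begin{cases}m_j^k,&j\in U_{k-1},\\ \Delta_j^k/2,&j\notin U_{k-1}.
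\end{cases}
\]
Finally, let $P\equiv 2|B|/q$, so that $P\ge0$ and $P\one\le\one$. We
start with a deterministic observation.

\begin{proposition}\label{width}
For $k\ge1$ we have $\Delta^k\le qPh^k$ and $\Delta^k\le6q^k\one$.
Moreover, $m_j^k\le\Delta_j^k$ for all $j\in U_k$.
\end{proposition}

\begin{proof}
If $j\in U_k$, then $x_j$ takes a negative and a nonnegative value on
$X^k$, which gives the last claim. As $S$ runs through
$\mathcal T_{k-1}$, the $l$-th entry of $\Sigma(S)x(S)$ varies by at
most $2h_l^k$. Indeed, its modulus is at most $m_l^k$, and for
$l\notin U_{k-1}$ the factor $\sigma_l(s_l)$ is constant. So
\eqref{normal} yields $\Delta^k\le2|B|h^k=qPh^k$. Since $h^1\le6\one$
and $h^k\le\Delta^{k-1}$ for $k\ge2$, the second claim follows by
induction.
\end{proof}

The main estimate shows that signs settle much faster than this linear
rate suggests.

\begin{theorem}\label{settle}
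There is an absolute constant $C\ge2$ such that for all $q\in(0,1]$, all
$q$-admissible $A\in\operatorname M_n(\R)$, all $\phi$-random $b$, all
$i\in[n]$ and all $k\ge1$,
\[
\Pr(i\in U_k)\ \le\ \Big(\frac{C\phi}{k}\Big)^{k}q^{k(k-1)/2}.
\]
\end{theorem}

We make no attempt to optimize $C$. The idea is that an index in $U_k$
has to be fed by a chain of distinct indices in
$U_{k-1},U_{k-2},\dots,U_1$. Proposition \ref{width} confines the
corresponding entries of $x^*$ to short intervals, which accounts for
the power of $q$. In addition, the rescaled magnitudes along the chain
have to be almost monotone, which accounts for $k^{-k}$.

The magnitudes $m_j^k$ depend on $b$ in a discontinuous way, so we
compare them with better behaved quantities. For $t\ge0$ let $[\tau]_t$
be the point of $[-t,t]$ nearest to $\tau$, and define
\begin{equation}\label{beta}
\beta_j(t)\ \equiv\ x_j^*-\sum_l B_{jl}\,f_l\big([x_l^*]_t\big)
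\ =\ c_j+\sum_l B_{jl}\,f_l\big(x_l^*-[x_l^*]_t\big).
\end{equation}
The two expressions agree because $f_l$ is linear on each half-axis.
Note that $\beta_j(0)=x_j^*$. The first of our two lemmas is a
substitute for independence.

\begin{lemma}\label{density}
Let $J\subseteq[n]$ and numbers $t_j\ge0$, $j\in J$, be fixed. Then for
all measurable functions $F_j:\R\to[0,\infty)$,
\[
\E\prod_{j\in J}F_j\big(\beta_j(t_j)\big)\ \le\
\prod_{j\in J}\Big(2\phi\int_\R F_j\Big).
\]
\end{lemma}

\begin{proof}
Condition on the entries of $c$ outside $J$. Then
$\beta\equiv(\beta_j(t_j))_{j\in J}$ is a continuous function of
$c_J\equiv(c_j)_{j\in J}$. Take two values of $c_J$ and denote the
resulting differences by $\delta c_J$, $\delta x^*$ and $\delta\beta$.
Both $\tau\mapsto[\tau]_t$ and $\tau\mapsto\tau-[\tau]_t$ are
$1$-Lipschitz, and $\|B\|_\infty\le1/2$.

For $j\notin J$ the equation $x^*=c+Bf(x^*)$ gives
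$|\delta x_j^*|\le\frac12\|\delta x^*\|_\infty$. For $j\in J$ the first
expression in \eqref{beta} gives
$|\delta x_j^*|\le|\delta\beta_j|+\frac12\|\delta x^*\|_\infty$. Hence
$\|\delta x^*\|_\infty\le2\|\delta\beta\|_\infty$, and the second
expression in \eqref{beta} gives
\[
\|\delta c_J\|_\infty\le\|\delta\beta\|_\infty
+\tfrac12\|\delta x^*\|_\infty\le2\|\delta\beta\|_\infty .
\]
So the preimage of an axis-parallel cube under $c_J\mapsto\beta$ lies in
a cube of twice the side length. Taking preimages therefore multiplies
Lebesgue measure by at most $2^{|J|}$. As $c_J$ has density at most
$\phi^{|J|}$, the vector $\beta$ has density at most $(2\phi)^{|J|}$.
\end{proof}

The second lemma produces the next link of a chain while avoiding the
set $J$ of indices already used.

\begin{lemma}\label{link}
Let $q<1$. For each $J\subseteq[n]$ there is a nonnegative matrix $G_J$
which does not depend on $b$, has row sums at most $2$, vanishes in the
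columns indexed by $J$, and has the following property. If $k\ge2$,
$j\in J\subseteq U_k$ and $0\le t\le m_j^k/q$, then
\[
\max\left\{\frac{m_j^k}{q}-t,\ \
\frac13\left|\frac{|\beta_j(t)|}{q}-\frac t2\right|\right\}
\ \le\ \sum_{l\in U_{k-1}}G_J(j,l)\,\big(m_l^{k-1}-t\big)^+ .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be diagonal with entries $1$ on $J$ and $1/2$ elsewhere,
and put
\[
G_J\equiv2\,(I-qP\Lambda)^{-1}P\,(I-\Lambda).
\]
The inverse exists and is nonnegative because
$\|qP\Lambda\|_\infty<1$. The columns indexed by $J$ vanish, and
$P(I-\Lambda)\one\le(I-qP\Lambda)\one$ shows that $G_J\one\le2\one$.

Write $h\equiv h^k$, and let $\tilde h$ arise from $h$ by doubling the
entries outside $U_{k-1}$. Let $\xi\equiv(\Delta^k-t\one)^+$. Let
$\mu_l\equiv(m_l^{k-1}-t)^+$ for $l\in U_{k-1}\setminus J$ and
$\mu_l\equiv0$ otherwise. Then
\begin{equation}\label{hbound}
(h-t\one)^+\le\Lambda\xi+\mu,\qquad
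(\tilde h-t\one)^+\le2(\Lambda\xi+\mu).
\end{equation}
Indeed, for $l\in J$ we have $\tilde h_l=h_l=m_l^k\le\Delta_l^k$ by
Proposition \ref{width}. For $l\in U_{k-1}\setminus J$ we have
$\tilde h_l=h_l\le m_l^{k-1}$. For $l\notin U_{k-1}$ we have
$\tilde h_l=2h_l=\Delta_l^k$.

Put $\zeta\equiv P(\Lambda\xi+\mu)$. By \eqref{hbound},
\begin{equation}\label{Ph}
Ph\le t\one+\zeta,\qquad P\tilde h\le t\one+2\zeta .
\end{equation}
Since $\Delta^k\le qPh$, it follows that $\xi\le q\zeta$. Thus
$\zeta\le qP\Lambda\zeta+P\mu$, and $\mu=2(I-\Lambda)\mu$ yields
$\zeta\le G_J\mu$. It now suffices to bound both terms of the maximum by
$\zeta_j$. For the first term this follows from
\begin{equation}\label{first}
t\le m_j^k/q\le\Delta_j^k/q\le(Ph)_j\le t+\zeta_j .
\end{equation}

For the second term let $\omega\equiv(h-t\one)^++\tilde h-h$. By
\eqref{hbound}, \eqref{Ph} and $(Ph)_j\ge t$ we have
$(P\omega)_j\le3\zeta_j$. Take $S\in\mathcal T_{k-1}$ and set
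$w\equiv\Sigma(S)x(S)$ and $g_l\equiv f_l(x_l^*-[x_l^*]_t)$. If
$l\in U_{k-1}$, then $|w_l|\le h_l$ and $|x_l^*|\le h_l$, so
\[
|w_l-g_l|\le h_l+(h_l-t)^+\le t+2\omega_l .
\]
If $l\notin U_{k-1}$, then $s_l$ is the sign of $x_l^*$, so
\[
|w_l-g_l|\le|w_l-f_l(x_l^*)|+\big|f_l([x_l^*]_t)\big|
\le\Delta_l^k+t\le t+2\omega_l .
\]
Comparing \eqref{normal} with \eqref{beta}, we obtain
\[
|x_j-\beta_j(t)|\le\frac q2\big(t+2(P\omega)_j\big)
\le q\Big(\frac t2+3\zeta_j\Big)\qquad\text{for all }x\in X^k .
\]
As $j\in U_k$, the entry $x_j$ takes both signs on $X^k$, and therefore
$|\beta_j(t)|\le q(t/2+3\zeta_j)$. As $|x_j|=m_j^k\ge qt$ for some
$x\in X^k$, we also have $|\beta_j(t)|\ge q(t/2-3\zeta_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{settle}]
If $A$ is $1$-admissible and $0<\theta<1$, then $\theta A$ is
$\theta$-admissible. By Remark \ref{stable} and dominated convergence,
the case $q=1$ follows from the case $q<1$ by letting $\theta\to1$. So
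let $q<1$. We bound $\Pr(i\in U_K)$, and may assume $K\ge2$ because
$C\phi\ge1$.

\textit{Step 1: one link.}
For $1\le k\le K$ and $j\in U_k$ put
\[
\varepsilon_k\equiv6q^k/K,\qquad y_j^k\equiv m_j^k/\varepsilon_k .
\]
By Proposition \ref{width}, $y_j^k\in[0,K]$. For $y\in[0,K]$ let
$u(y)\equiv\min(y,1)$ and $r(y)\equiv(\lfloor y\rfloor-1)^+$. Then
\[
r(y)\in\{0,\dots,K-1\},\qquad u(y)\le y-r(y)<2,\qquad y\le K\,u(y).
\]
For integers $r,r'\ge0$ define
\[
F_{k,r}(\tau)\equiv
\Big(1+\tfrac1{18}\big(|\tau|/\varepsilon_k-r/2\big)^2\Big)^{-1},
\qquad
W(r,r')\equiv
\begin{cases}(r'-r+3)^2,&r'\ge r-1,\\0,&\text{otherwise.}\end{cases}
\]
Note that $\int_\R F_{k,r}\le2\pi\sqrt{18}\,\varepsilon_k
\le27\varepsilon_k$.

Let $2\le k<K$, $j\in J\subseteq U_k$ and $r\equiv r(y_j^k)$. We claim
that
\begin{equation}\label{step}
u(y_j^k)\le F_{k,r}\big(\beta_j(r\varepsilon_{k-1})\big)
\sum_{l\in U_{k-1}}G_J(j,l)\,W\big(r,r(y_l^{k-1})\big)\,u(y_l^{k-1}).
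\end{equation}
To see this, put
\[
v_l\equiv(y_l^{k-1}-r)^+,\qquad
M\equiv\sum_{l\in U_{k-1}}G_J(j,l)\,v_l,\qquad
d\equiv\left|\frac{|\beta_j(r\varepsilon_{k-1})|}{\varepsilon_k}
-\frac r2\right|.
\]
Lemma \ref{link} with $t=r\varepsilon_{k-1}$, divided by
$\varepsilon_{k-1}=\varepsilon_k/q$, gives $u(y_j^k)\le M$ and
$d\le3M$. Since $u\le1$ and the row sums of $G_J$ are at most $2$, the
Cauchy--Schwarz inequality yields
\[
u(y_j^k)\Big(1+\frac{d^2}{18}\Big)\le M+\frac{M^2}2
\le\sum_{l\in U_{k-1}}G_J(j,l)\,v_l(1+v_l).
\]
Consider a term with $v_l>0$ and let $r'\equiv r(y_l^{k-1})$. Then
$r'\ge r-1$ and $1+v_l\le r'-r+3$. Moreover,
$v_l\le u(y_l^{k-1})(1+v_l)$, because $u(y_l^{k-1})$ equals either $1$
or $y_l^{k-1}\ge v_l$. Thus $v_l(1+v_l)\le W(r,r')\,u(y_l^{k-1})$, which
proves \eqref{step}.

\textit{Step 2: chains.}
Suppose that $i\in U_K$. Lemma \ref{link} with $t=0$ and $J=\{i\}$ gives
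\[
|x_i^*|\le m_i^K\le6q^K\sum_{l\in U_{K-1}}G_{\{i\}}(i,l)\,u(y_l^{K-1}).
\]
We insert \eqref{step} for $k=K-1,\dots,2$. If $j_K=i,j_{K-1},\dots,j_k$
are the indices chosen so far, we use $J=J_k\equiv\{j_k,\dots,j_K\}$.
This is allowed since $j_s\in U_s\subseteq U_k$ for $s\ge k$. At the end
we use $u\le1$, drop the restrictions $j_k\in U_k$, and sum over all
possible values $r_k$ of $r(y_{j_k}^k)$. Together with $m_i^K\le6q^K$
this shows that
\begin{equation}\label{chain}
i\in U_K\quad\Longrightarrow\quad|x_i^*|\le6q^K\min(1,Y),
\end{equation}
where
\[
Y\equiv\sum_{j_1,\dots,j_{K-1}}\ \sum_{r_1,\dots,r_{K-1}}\
\prod_{k=2}^{K}G_{J_k}(j_k,j_{k-1})
\prod_{k=2}^{K-1}W(r_k,r_{k-1})\,
F_{k,r_k}\big(\beta_{j_k}(r_k\varepsilon_{k-1})\big).
\]
Here $j_k$ ranges over $[n]$ and $r_k$ over $\{0,\dots,K-1\}$.

Only the factors $F_{k,r_k}(\cdot)$ in $Y$ are random. Only sequences of
distinct indices $j_1,\dots,j_K$ contribute, because of the zero columns
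of $G_J$. Summing first over $j_1$, then over $j_2$, and so on, we find
\[
\sum_{j_1,\dots,j_{K-1}}\ \prod_{k=2}^KG_{J_k}(j_k,j_{k-1})\le2^{K}.
\]
A contributing sequence $(r_k)$ is determined by $r_{K-1}$ and the
integers $\alpha_k\equiv r_{k-1}-r_k+1\ge0$, $2\le k<K$, whose sum is at
most $2K$. Hence
\[
\sum_{r_1,\dots,r_{K-1}}\ \prod_{k=2}^{K-1}W(r_k,r_{k-1})
\le K\,2^{2K}\Big(\sum_{\alpha\ge0}\frac{(\alpha+2)^2}{2^\alpha}
\Big)^{K-2}=K\,4^K\,22^{K-2}.
\]

\textit{Step 3: expectation.}
Let $\eta\equiv K^{-K}q^{K(K-1)/2}$. Let $F(\tau)\equiv6q^K/|\tau|$ if
$6q^K\eta<|\tau|\le6q^K$, and $F(\tau)\equiv0$ otherwise. Then
$\int_\R F=12q^K\ln(1/\eta)$, and \eqref{chain} implies
\[
\Pr(i\in U_K)\le\Pr\big(|x_i^*|\le6q^K\eta\big)
+\E\big[F(x_i^*)\,Y\big].
\]
Since $x_i^*=\beta_i(0)$, Lemma \ref{density} applies to the first
summand and to every term of the second. Using
$2\phi\cdot27\varepsilon_k=324\phi q^k/K$, we get
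\[
\Pr(i\in U_K)\le24\phi q^K\left(\eta+\ln(1/\eta)\,K\,8^K\,22^{K-2}
\Big(\frac{324\phi}{K}\Big)^{K-2}q^{K(K-1)/2-1}\right).
\]
Finally, $q\ln(1/q)\le1/e$ gives
$q^{K-1}\ln(1/\eta)\le q\ln(1/\eta)\le K^2$. Therefore
\[
\Pr(i\in U_K)\le24\phi\,\eta\,\big(1+K^5\,8^K(7128\phi)^{K-2}\big).
\]
As $\phi\ge1/2$, this is at most $(C\phi)^K\eta$ for an absolute
constant $C$.
\end{proof}

\section{Full step Newton method}\label{sec:fn}

Let $\mathcal N(n,q,\phi)$ be the supremum of $\E N(A,b)$ over all
$q$-admissible $A\in\operatorname M_n(\R)$ and all $\phi$-random $b$.

\begin{theorem}\label{count}
Let $0<q\le1$, $\phi\ge1/2$ and $\lambda\equiv\ln(1/q)$.
\begin{enumerate}
\item If $A$ is $q$-admissible and $b$ is $\phi$-random, then for all
$k\ge1$,
\[
\Pr\big(N(A,b)>k+1\big)\le n\Big(\frac{C\phi}k\Big)^kq^{k(k-1)/2}.
\]
\item For fixed $q<1$ and $\phi$, as $n\to\infty$,
\[
\mathcal N(n,q,\phi)=\sqrt{\frac{2\ln n}{\lambda}}
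-\frac{\ln\ln n}{2\lambda}+O(1).
\]
\item For fixed $\phi$, as $n\to\infty$,
\[
\mathcal N(n,1,\phi)=(1+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
\end{enumerate}
The lower bounds in parts 2 and 3 hold already for bidiagonal $A$ with
$\|A\|_\infty=q/2$, uniformly distributed $b$, and $z^0=0$.
\end{theorem}

For the lower bounds we let a single wrong sign travel down a chain.

\begin{lemma}\label{lower}
Let $0<q\le1$ and $2\le p\le n$, and let $b$ be uniform on $[-1,1]^n$.
There is a bidiagonal $A$ with $\|A\|_\infty=q/2$ for which the FN,
started at $z^0=0$, needs at least $p$ iterations with probability at
least
\[
1-\exp\Big(-\lfloor n/p\rfloor\,(4p)^{-p}\,q^{p(p-1)/2}\Big).
\]
\end{lemma}

\begin{proof}
First let $n=p$, and let $A$ have the entries $q/2$ on the subdiagonal
and zeros elsewhere. For $1>\xi_1>\dots>\xi_p>1/2$ put
$v_j\equiv q^{j-1}\xi_j$ and $z\equiv(-v_1,v_2,\dots,v_p)^\intercal$.
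The corresponding right-hand side has the entries $b_1=-v_1$ and
$b_{j+1}=v_{j+1}-\frac q2v_j$, and lies in $[-1,1]^p$. The linear map
$\xi\mapsto b$ has determinant of modulus $q^{p(p-1)/2}$, and the set of
all such $\xi$ has volume $2^{-p}/p!$. So these right-hand sides have
probability
\[
4^{-p}q^{p(p-1)/2}/p!\ \ge\ (4p)^{-p}q^{p(p-1)/2}.
\]

Suppose that $S_{j-1}$ differs from $S_z$ exactly in position $j<p$.
This is true for $j=1$, since $S_0=I$. Then $z^j$ agrees with $z$ in the
first $j$ entries, and for $1\le m\le p-j$,
\[
z^j_{j+m}=v_{j+m}-2(q/2)^mv_j
=q^{j+m-1}\big(\xi_{j+m}-2^{1-m}\xi_j\big).
\]
This is negative for $m=1$ and positive for $m\ge2$. Hence $S_j$ differs
from $S_z$ exactly in position $j+1$. By induction, $z^{p-1}\ne z$.

For general $n$ take $\lfloor n/p\rfloor$ diagonal blocks of this form
and fill up with zeros. The blocks are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
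If $U_k=\emptyset$, then $\mathcal T_k=\{S_z\}$ and $N(A,b)\le k+1$. So
part 1 follows by summing Theorem \ref{settle} over $i$.

Put $\psi(k)\equiv\lambda k(k-1)/2+k\ln k$. The bound in part 1 is
$\pi_k\equiv n\exp(-\psi(k)+k\ln(C\phi))$, and
$\pi_{k+1}\le\pi_k/2$ for $k\ge2C\phi$. For such $k$, and for
$2\le p\le n$, part 1 and Lemma \ref{lower} yield
\begin{equation}\label{sandwich}
p\,\big(1-e^{-\kappa_p}\big)\le\mathcal N(n,q,\phi)\le k+1+2\pi_k,
\qquad\kappa_p\equiv\lfloor n/p\rfloor\,e^{-\psi(p)-p\ln4}.
\end{equation}

Let $q<1$ and $k_0\equiv\sqrt{2\ln n/\lambda}$. For an integer
$k=k_0-\lambda^{-1}\ln k_0+d$ with bounded $d$, expansion gives
\[
\psi(k)=\ln n+\lambda\big(d-\tfrac12\big)k_0+O(\ln^2k_0).
\]
Choose $k$ of this form with $d\in[d_0,d_0+1)$, and $p$ of this form
with $d\in(-d_0-1,-d_0]$. If the constant $d_0=d_0(q,\phi)$ is large
enough, then $\pi_k\le e^{-k_0}$ and $\kappa_p\ge e^{k_0}$ for all large
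$n$. Since $\ln k_0=\frac12\ln\ln n+O(1)$, part 2 follows from
\eqref{sandwich}.

Let $q=1$, so that $\psi(k)=k\ln k$. Fix $0<\delta<1$ and let $k$ and
$p$ be the integers nearest to $(1+\delta)\ln n/\ln\ln n$ and
$(1-\delta)\ln n/\ln\ln n$, respectively. Then
$\pi_k=n^{-\delta+o(1)}$ and $\kappa_p=n^{\delta+o(1)}$, and
\eqref{sandwich} gives part 3.
\end{proof}

The matrices of Lemma \ref{lower} are limits of irreducible matrices of
the same norm. By Remark \ref{stable}, part 3 is therefore sharp within
condition (2) as well.

\begin{remark}
For $q<1$ very little randomness is needed. If
$k\ge k_0+1+2\lambda^{-1}\ln(2C\phi)$, then $\pi_k\le2^{-k}$. Hence, for
all $n$ and $\phi$,
\[
\mathcal N(n,q,\phi)\le\sqrt{2\ln n/\lambda}
+2\lambda^{-1}\ln(2C\phi)+4 .
\]
\end{remark}

The last line of \eqref{summary} follows from the cyclic example of
\cite[Sec.~7]{GBRS15}. We repeat the short computation.

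\begin{proposition}\label{cycle}
For every $\gamma>1/2$ there is $\delta>0$ with the following property.
For all large $n$ some $A\in\operatorname M_n(\R)$ with
$\|A\|_\infty\le\min(\gamma,2/3)$ satisfies
$\Pr(N(A,b)<\infty)\le e^{-\delta n}$, where $b$ is uniform on
$[-1,1]^n$.
\end{proposition}

\begin{proof}
Let $a\equiv\min(\gamma,2/3)$ and choose $p\ge3$ with $1+a^p<2a$.
Consider the AVE $z_{j+1}-a|z_j|=1-a$, with indices modulo $p$. If $S_k$
has its only negative sign in position $j$, then
\[
z^{k+1}_{j+m}=1-\frac{2a^m}{1+a^p},\qquad m=1,\dots,p .
\]
This is negative for $m=1$ and positive for $m\ge2$, so the negative
sign rotates forever. All these inequalities are strict, and the cycle
persists on an open set of right-hand sides in $[-1,1]^p$. Now take
$\lfloor n/p\rfloor$ diagonal blocks of this form and fill up with
zeros.
\end{proof}

\section{Comparison of both solvers}\label{sec:compare}

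For dense $A$ the SGE costs $O(n^3)$ operations, whereas the bound of
$n+1$ iterations only gives $O(n^4)$ for the FN. For random right-hand
sides this gap disappears. The signatures $S_k$ and $S_{k+1}$ both lie
in $\mathcal T_k$ and so differ only on $U_k$. By Theorem \ref{settle},
the expected total number of sign changes for a $1$-admissible matrix is
at most
\[
n+n\sum_{k\ge1}(C\phi/k)^k\le n\,e^{C\phi}.
\]
Each sign change is a rank-one modification of $I-AS$, after which the
inverse can be updated in $O(n^2)$ operations. For fixed $\phi$ the FN
thus has expected cost $O(n^3)$. For tridiagonal $q$-admissible $A$ with
fixed $q<1$, each iteration costs $O(n)$, and the expected total is
$O(n\sqrt{\ln n})$. For comparison, the cost of the tridiagonal SGE is
that of sorting $n$ numbers \cite{Rad16}.

It remains to discuss condition (4). Contrary to Theorems 3.1, 4.1 and
5.1 in the arXiv version of \cite{RR20}, it does not suffice for either
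solver. For
\[
A\equiv\frac25\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
z\equiv\begin{bmatrix}50\\5\\50\end{bmatrix},\qquad
b=z-A|z|=\begin{bmatrix}28\\-35\\28\end{bmatrix}
\]
we have $\|A\|_\infty=4/5$. The SGE takes its first sign from the entry
of $b$ of largest modulus, and so wrongly declares $z_2$ negative. For
\[
A\equiv\frac1{20}\begin{bmatrix}10&-9&0\\-9&0&9\\0&9&10\end{bmatrix},
\qquad b\equiv\begin{bmatrix}1\\-2\\2\end{bmatrix}
\]
we have $\|A\|_\infty=19/20$. Started at $z^0=0$, the FN produces
\[
z^1=\frac1{19}\begin{bmatrix}137\\-110\\-23\end{bmatrix},\qquad
z^2=\frac1{381}\begin{bmatrix}-183\\-1050\\823\end{bmatrix},\qquad
z^3=\frac1{381}\begin{bmatrix}263\\30\\1497\end{bmatrix},
\]
and then $z^4=z^1$. This cycle persists for all right-hand sides near
$b/3$. Block diagonal copies, as in Proposition \ref{cycle}, give
symmetric tridiagonal matrices of norm $19/20$ on which the FN fails for
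all but an exponentially small fraction of the cube $[-1,1]^n$. Hence
Theorem \ref{count} has no counterpart under condition (4).

\end{document}
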